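\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Desymmetrization Beyond the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For iid data the Rademacher average of a class of $[0,1]$-valued functions
controls the two-sided uniform estimation error of the mean from below as
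well as from above. We extend the lower bound to nonlinear statistics. Let a
function of $n$ variables be monotone in each of them with absolute slope at
least $\ell$, and have bounded differences $L$. Then for every finite class
and every iid sample its expected two-sided uniform error is at least
$\ell/5$ times the Rademacher average, less a term of order $L\sqrt{n}$. No
smoothness, symmetry or bound on interactions is needed. For independent data
with $K$ different laws the remainder grows by a factor $\sqrt{K}$, which is
optimal. For symmetric statistics which meet the derivative conditions of
Maurer (2015) with constants of order $1/n$, an approximate form of this
monotonicity is necessary and sufficient for such a lower bound to hold over
all classes and iid samples.
\end{abstract}

\section{Introduction}

Let $\F$ be a finite class of functions $f:\mathcal{X}\rightarrow[0,1]$, let
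$\bX=(X_1,\dots,X_n)$ be a sample of independent observations, and let
$\Phi:[0,1]^n\rightarrow\mathbb{R}$ be a statistic. A learner who chooses $f$
by comparing the numbers $\Phi(f(\bX))=\Phi(f(X_1),\dots,f(X_n))$ wants all
of them to be close to their expectations. The quantity which should be small
is
\[
Q(\Phi)=\E\max_{f\in\F}\left|\Phi(f(\bX))-\E\Phi(f(\bX))\right|.
\]

For the arithmetic mean and iid data its size is known. If
$Y\subseteq\mathbb{R}^N$, and $\epsilon$ and $\gamma$ are vectors of
independent uniform signs and of independent standard normal variables, write
\[
R(Y)=\E\sup_{\by\in Y}\ip{\epsilon}{\by}\quad\text{and}\quad
G(Y)=\E\sup_{\by\in Y}\ip{\gamma}{\by}.
\]
Put $\F(\bX)=\{f(\bX):f\in\F\}$ and $\Rad=\E R(\F(\bX))$. Symmetrization and
its converse (Gin\'e and Zinn 1984, Ledoux and Talagrand 1991) give
\begin{equation}
\frac{\Rad}{2n}-\frac{c}{\sqrt n}\leq Q(\text{mean})\leq
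\frac{2\Rad}{n}+\frac{c}{\sqrt n}. \label{mean}
\end{equation}
The first inequality says that the second is essentially correct for each
individual class and each individual law.\bigskip

Maurer (2015) carried the upper bound over to nonlinear statistics. If
\begin{equation}
\max_k\|\partial_k\Phi\|_\infty\leq L\quad\text{and}\quad
\sum_k\Big\|\sum_{l:l\neq k}(\partial_{lk}\Phi)^2\Big\|_\infty\leq M^2,
\label{LM}
\end{equation}
then the expected uniform error in either direction is at most
$c(L+M)\E G(\F(\bX))$. Maurer and Pontil (2019) obtained small constants
under a related condition on interactions. There are further upper bounds for
U-statistics (Cl\'emen\c{c}on et al 2008), for risk functionals (Lee et al
2020, Leqi et al 2022) and for kernel two-sample statistics (Ni and Huo
2024).

How far can such bounds be improved? The mean satisfies (\ref{LM}), so little
can be gained for the worst $\Phi$. But a particular nonlinear statistic
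might be much easier to estimate than the mean, and this does happen. The
sample variance, applied to indicators of sets of probability $1/2$, only
sees the square of the error of the mean. The reason is that its derivatives
change sign. We therefore consider the mirror image of the first condition in
(\ref{LM}), namely $\ell\leq|\partial_k\Phi|\leq L$, and prove that it
implies
\begin{equation}
Q(\Phi)\geq\frac{\ell}{5}\,\Rad-cL\sqrt n \label{intro}
\end{equation}
for every class and every iid sample. For the mean $\ell=L=1/n$, and we get
back the left side of (\ref{mean}) with $1/5$ in place of $1/2$. The
interaction $M$ does not appear, and the leading constant does not depend on
$L/\ell$. For symmetric statistics satisfying (\ref{LM}) with $L$ and $M$ of
order $1/n$ we also determine exactly when a lower bound of this kind
holds.\bigskip

For additive statistics a converse follows from the contraction principle,
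and for U-statistics one can try the Hoeffding decomposition (see de la
Pe\~na and Gin\'e 1999). We know of no earlier class-by-class lower bound for
statistics which are described only by inequalities on their increments. The
difficulty is that a sample with a larger mean need not have a larger value
of $\Phi$, even if $\Phi$ is increasing. The gain may occur at levels where
$\Phi$ is flat, and be offset by a small loss at levels where it is steep.
Which levels are steep may depend on $f$ and on the whole sample.

We overcome this by showing that one can overfit at all levels at once. Given
two iid samples, one can select $f\in\F$ so that, in expectation and up to
errors of order $1/\sqrt n$, its empirical law on the first sample
stochastically dominates that on the second, while the two means differ by a
fixed fraction of $\Rad/n$. The proof rests on an approximate minimax theorem
for Rademacher averages (Lemma \ref{minimax}). It uses the fact that a
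Gaussian vector stays strongly log-concave when it is conditioned on a
softmax label, an idea taken from the work of Hua, Song and Tudose (2026,
Proposition 3.3) on Talagrand's convexity problem.

Section 2 contains the statements and some examples, and Section 3 contains
the proofs.

\section{Main results}

We keep the notation $Q(\Phi)$ and $\Rad$, which suppresses the dependence on
$\F$ and $\bX$. Classes are finite and nonempty with values in $[0,1]$, and
all functions are measurable. The vector $\bX'$ is an independent copy of
$\bX$. We write $\Phi_k(\bs,y)$ for the value of $\Phi$ after the $k$-th
coordinate of $\bs$ has been replaced by $y$. Whenever (\ref{LM}) is assumed,
$\Phi$ is $C^2$ near $[0,1]^n$ and the supremum norms refer to this cube.
Universal constants are denoted by $c$ and may differ between occurrences.

For $0<\ell\leq L$ we call $\Phi$ \emph{$(\ell,L)$-monotone} if there are
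signs $\tau_1,\dots,\tau_n\in\{-1,1\}$ such that
\begin{equation}
\ell\,(y-z)\leq\tau_k\left(\Phi_k(\bs,y)-\Phi_k(\bs,z)\right)\leq L
\label{monotone}
\end{equation}
for all $k$, all $\bs\in[0,1]^n$ and all $0\leq z\leq y\leq1$. This holds if
$\Phi$ is $C^1$ with $\ell\leq|\partial_k\Phi|\leq L$, but it does not even
require continuity.

\begin{theorem}
\label{main}Let $X_1,\dots,X_n$ be independent, with at most $K$ different
laws among them, and let $\Phi$ be $(\ell,L)$-monotone. Then for every class
$\F$
\begin{equation}
Q(\Phi)\geq\frac{\ell}{5}\,\Rad-cL\sqrt{Kn}. \label{lower}
\end{equation}
For $\delta\in(0,1)$ we also have, with probability at least $1-\delta$,
\[
\max_{f\in\F}\left|\Phi(f(\bX))-\E\Phi(f(\bX))\right|\geq
\frac{\ell}{5}\,\Rad-cL\sqrt{Kn}-L\sqrt{\frac{n\ln(1/\delta)}{2}}.
\]
\end{theorem}

The Gaussian average in Maurer's bound can be replaced by the Rademacher
average, by a routine application of the theorem of Bednorz and Lata\l a
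(2014). With this replacement the two bounds meet.

\begin{corollary}
\label{twosided}If in Theorem \ref{main} the statistic also satisfies
(\ref{LM}), then
\[
\frac{\ell}{5}\,\Rad-cL\sqrt{Kn}\leq Q(\Phi)\leq c(L+M)\Rad+L\sqrt n.
\]
\end{corollary}

So if $\ell$ and $L$ are of order $1/n$, $M=O(1/n)$ and $K$ is bounded, then
both halves of (\ref{mean}) hold for $\Phi$, with other constants.

To state the selection principle behind Theorem \ref{main}, define for two
vectors of equal length with entries in $[0,1]$
\[
D(\bs,\bs')=\max_{u\in[0,1]}\left(\#\{i:s_i'>u\}-\#\{i:s_i>u\}\right).
\]
This is a nonnegative integer. It vanishes exactly when the empirical law of
$\bs$ stochastically dominates that of $\bs'$.

\begin{theorem}
\label{dominance}For every iid sample $\bX$ and every class $\F$ there is a
selection $\hat f\in\F$, depending on $(\bX,\bX')$, such that
\[
\E\sum_{i=1}^n\big(\hat f(X_i)-\hat f(X_i')\big)\geq\frac{\Rad}{5}-c\sqrt n
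\quad\text{and}\quad
\E D\big(\hat f(\bX),\hat f(\bX')\big)\leq c\sqrt n.
\]
\end{theorem}

The last theorem shows that, for symmetric statistics of the kind Maurer
considers, monotonicity is the only possible reason for a lower bound which
holds for all classes.

\begin{theorem}
\label{iff}Let $A>0$, and for each $n\geq2$ let $\Phi^{(n)}$ be a
permutation-symmetric statistic of $n$ variables satisfying (\ref{LM}) with
$L=M=A/n$. The following are equivalent. In each statement $\alpha$ and
$\beta$ are some positive constants which do not depend on $n$.

(i) For every $n$, every iid sample on any space and every class,
\[
Q(\Phi^{(n)})\geq\alpha\Rad/n-\beta/\sqrt n.
\]

(ii) For every $n$, all $\bs\in[0,1]^{n-1}$ and all $y,z\in[0,1]$,
\[
n\,\big|\Phi^{(n)}(y,\bs)-\Phi^{(n)}(z,\bs)\big|\geq\alpha|y-z|-\beta/\sqrt n.
\]

(iii) Every $\Phi^{(n)}$ is within $\beta/\sqrt n$, uniformly on the cube, of
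an $(\alpha/n,\beta/n)$-monotone statistic.
\end{theorem}

Remarks:

1. Monotone convergence extends Theorem \ref{main} to countable classes. It
follows that a sequence of $(\alpha/n,\beta/n)$-monotone statistics of iid
data can have $Q\rightarrow0$ only if $\Rad/n\rightarrow0$, that is, only on
a Glivenko--Cantelli class.

2. The absolute value in the definition of $Q$ is needed already for the
mean. Take the uniform law on $N$ points and the indicators of all sets with
at most $n$ elements. No expectation exceeds its empirical mean by more than
$n/N$, although $\Rad\rightarrow n/2$ as $N\rightarrow\infty$.

3. The constant $1/5$ has not been optimized. We do not know whether the
remainder in (\ref{lower}) has to grow with $L/\ell$. Statistics with flat
pieces, such as quantiles and trimmed means, are not covered.\bigskip

We turn to examples. A U-statistic of fixed order $m$, whose symmetric $C^2$
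kernel satisfies $\partial_1\kappa\geq\alpha>0$, has $\ell=m\alpha/n$ and
$L,M=O(1/n)$. For even $n$ the smoothed two-sample Wilcoxon statistic
\[
\Phi(\bs)=\frac{4}{n^2}\sum_{i\leq n/2<j}\kappa(s_i-s_j),
\qquad\kappa\in C^2,\quad\kappa'\geq\alpha>0\text{ on }[-1,1],
\]
has $K=2$, $\ell=2\alpha/n$ and $L,M=O(1/n)$, and both signs occur in
(\ref{monotone}). In these two cases Corollary \ref{twosided} gives the order
of the error for every class, up to terms of order $1/\sqrt n$.

For an example without derivatives let $\Phi(\bs)$ be the root $t$ of
$\sum_i\psi(s_i-t)=0$, where all difference quotients of $\psi$ lie in
$[\alpha,\beta]\subset(0,\infty)$. Expectiles are of this form. Raising $s_k$
by $d$ raises the root by $d\,q_k/\sum_iq_i$ for some
$q_i\in[\alpha,\beta]$, so Theorem \ref{main} applies with
$\ell=\alpha/(\beta n)$ and $L=\beta/(\alpha n)$. For fixed signs, condition
(\ref{monotone}) is also preserved by finite maxima and minima, with no loss
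in the constants. The worst case over any finite family of such risks
therefore obeys the same lower bound.

The sample variance violates (ii) of Theorem \ref{iff}, as one sees from
$y=1$, $z=0$ and $\bs=(1/2,\dots,1/2)$.

The final example shows that the factor $\sqrt K$ is optimal. Let $K$ divide
$n$, split the indices into $K$ equal blocks, and for $i$ in block $j$ let
$X_i=(j,\eta_i)$, with independent uniform $\eta_i\in\{0,1\}$. Take
\[
\Phi(\bs)=\frac1n\sum_i\ln(1+s_i),\qquad
f_\theta(j,\eta)=2^{(\theta_j+\eta)/2}-1,\quad\theta\in\{0,1\}^K.
\]
Here $\ell=1/(2n)$, $L=1/n$ and $M=0$. The centered value of
$\Phi(f_\theta(\bX))$ is $\frac{\ln2}{2n}\sum_i(\eta_i-1/2)$ for every
$\theta$, so $Q(\Phi)\leq1/\sqrt n$. For the mean, symmetrization and
Khintchine's inequality give
\begin{align*}
\frac{2\Rad}{n}&\geq\E\max_\theta\frac1n\sum_i
\left(f_\theta(X_i)-\E f_\theta(X_i)\right)\\
&=\frac{(\sqrt2-1)^2K}{n}\,\E\Big(\sum_{i\leq n/K}(\eta_i-1/2)\Big)_+
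\geq\frac1{40}\sqrt{\frac Kn}.
\end{align*}
Hence $\sqrt K$ cannot be replaced in (\ref{lower}) by a function of smaller
order, even if the constant $1/5$ is decreased. For $K=n$ the means are not
uniformly consistent at all, while $\Phi$ is estimated at rate $1/\sqrt n$.
Independence alone suffices for Maurer's upper bound, but it does not suffice
for the converse.

\section{The proofs}

We quote three results. The first is due to Harg\'e (2004, Theorem 1.1).

\begin{theorem}
\label{harge}Suppose that the random vector $\xi$ has a log-concave density
with respect to the standard Gaussian measure on $\mathbb{R}^N$. Then
$\E g(\xi-\E\xi)\leq\E g(\gamma)$ for every convex
$g:\mathbb{R}^N\rightarrow\mathbb{R}$.
\end{theorem}

The other two are needed only for the upper bound in Corollary
\ref{twosided}. They are Theorem 1 of Maurer (2015), whose proof evaluates
$\Phi$ only on the cube, and the main result of Bednorz and Lata\l a (2014).

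\begin{theorem}
\label{maurer}If the $X_i$ are independent and $\Phi$ satisfies (\ref{LM}),
then
\[
\E\max_{f\in\F}\left[\E\Phi(f(\bX))-\Phi(f(\bX))\right]\leq
c(L+M)\,\E G(\F(\bX)).
\]
\end{theorem}

\begin{theorem}
\label{BL}Every bounded $T\subset\mathbb{R}^N$ is contained in a sum
$T_1+T_2$ with $\sup_{\bt\in T_1}\|\bt\|_1\leq cR(T)$ and
$G(T_2)\leq cR(T)$.
\end{theorem}

We also use some consequences of Jensen's inequality: $R$ and $G$ are
nonnegative, they do not increase when coordinates are deleted, and
$R\leq\sqrt{\pi/2}\,G$.\bigskip

The first lemma is the heart of the argument. Think of an opponent who picks
one point from each of several convex sets, with the aim of making the
largest Rademacher sum small. If each set has a small Gaussian average, then
seeing the signs in advance is of limited help, however many sets there are.

\begin{lemma}
\label{minimax}Let $(S_f)_{f\in\F}$ be a finite family of nonempty compact
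convex subsets of $\mathbb{R}^N$. Then
\[
\E\max_f\min_{\ba\in S_f}\ip{\epsilon}{\ba}\geq
\frac9{20}\min_{(\ba_f)\in\prod_fS_f}R(\{\ba_f:f\in\F\})-4\max_fG(S_f).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector conditioned to lie in $[-1,1]^N$. Its
coordinates are independent and symmetric, and
\[
\E|\xi_1|=\frac{1-e^{-1/2}}{\int_0^1e^{-x^2/2}dx}=0.459\ldots>\frac9{20}.
\]
Given $\xi$, draw independent signs $\epsilon_i$ with means $\xi_i$.
Unconditionally these signs are independent and uniform.

Fix $\beta>0$ and let $(\ba_f^*)$ minimize the smooth function
\[
F\left((\ba_f)_f\right)=\frac1\beta\,\E\ln\sum_fe^{\beta\ip{\xi}{\ba_f}}
\]
over the compact set $\prod_fS_f$. Put
\[
p_f(\bx)=\frac{\exp(\beta\langle\bx,\ba_f^*\rangle)}
{\sum_g\exp(\beta\langle\bx,\ba_g^*\rangle)},
\]
draw a label $I\in\F$ with $\Pr\{I=f\mid\xi,\epsilon\}=p_f(\xi)$, and let
$\by_f=\E[\xi\mid I=f]$. At the minimizer the gradient of $F$ with respect to
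$\ba_f$ is $\E[p_f(\xi)\xi]$, which is a positive multiple of $\by_f$. Since
$S_f$ is convex, first order optimality gives
$\langle\by_f,\ba\rangle\geq\langle\by_f,\ba_f^*\rangle$ for all
$\ba\in S_f$. Let $h_f(\bx)=\max_{\ba\in S_f}\ip{\bx}{\ba}$. From
$\epsilon=\by_I-(\by_I-\xi)-(\xi-\epsilon)$ we obtain
\begin{equation}
\max_f\min_{\ba\in S_f}\ip{\epsilon}{\ba}\geq
\min_{\ba\in S_I}\ip{\epsilon}{\ba}\geq
\ip{\by_I}{\ba_I^*}-h_I(\by_I-\xi)-h_I(\xi-\epsilon). \label{three}
\end{equation}
We bound the expectations of the three terms in turn.

The entropy of $(p_f(\bx))_f$ is at most $\ln|\F|$, and therefore
\[
\E\ip{\by_I}{\ba_I^*}=\E\sum_fp_f(\xi)\ip{\xi}{\ba_f^*}\geq
\E\max_f\ip{\xi}{\ba_f^*}-\frac{\ln|\F|}{\beta}.
\]
Conditioning on the signs of the $\xi_i$ and applying Jensen's inequality to
their absolute values shows that the last expectation is at least
$\frac9{20}R(\{\ba_f^*\})$.

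The function $\ln p_f$ is a linear function minus a convex one. Given $I=f$,
the density of $\xi$ with respect to the standard Gaussian measure is
proportional to $p_f1_{[-1,1]^N}$, so it is log-concave. Theorem \ref{harge},
with $g(\bx)=h_f(-\bx)$, gives
\[
\E\left[h_f(\by_f-\xi)\mid I=f\right]\leq\E h_f(-\gamma)=G(S_f).
\]

Given $\xi$ and $I$, the $\epsilon_i$ are still independent with means
$\xi_i$. Let $\epsilon'$ be a conditionally independent copy of $\epsilon$.
The coordinates of $\epsilon'-\epsilon$ are then conditionally independent
and symmetric with values in $\{-2,0,2\}$, so
\[
\E\left[h_I(\xi-\epsilon)\mid\xi,I\right]\leq
\E\left[h_I(\epsilon'-\epsilon)\mid\xi,I\right]\leq2R(S_I)\leq
\sqrt{2\pi}\,G(S_I).
\]
Insert the three bounds in (\ref{three}), note that $1+\sqrt{2\pi}<4$, bound
$R(\{\ba_f^*\})$ below by its minimum over all selections, and let
$\beta\rightarrow\infty$.
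\end{proof}

The second lemma is a contraction inequality in which the contraction may
depend on $f$. Its proof combines chaining with the coordinatewise
replacement argument of Meir and Zhang (2003) and Maurer (2016).

\begin{lemma}
\label{contraction}Let $C_1,\dots,C_J$ be a partition of $\{1,\dots,N\}$, let
$b>0$, and for $f\in\F$ let $\bt_f,\ba_f\in[0,b]^N$. Suppose that
$|t_{f,i}-t_{f,k}|\leq|a_{f,i}-a_{f,k}|$ for every $f$, whenever $i$ and $k$
lie in the same block. Then
\[
R(\{\bt_f\})\leq\frac{10}9R(\{\ba_f\})+cb\sum_j\sqrt{|C_j|}.
\]
\end{lemma}

\begin{proof}
By homogeneity assume $b=1$. Let $j(i)$ be the index of the block containing
$i$, and let $\mathcal{L}$ be the set of $1$-Lipschitz maps of $[0,1]$ into
itself. Linear interpolation gives $\psi_{f,j}\in\mathcal{L}$ with
$t_{f,i}=\psi_{f,j(i)}(a_{f,i})$. Thus
\begin{equation}
|t_{f,i}-t_{g,i}|\leq|a_{f,i}-a_{g,i}|+
\|\psi_{f,j(i)}-\psi_{g,j(i)}\|_\infty. \label{split}
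\end{equation}

For $m\geq1$ the set $\mathcal{L}$ has a $2^{-m}$-net in the supremum norm
with at most $\exp(c2^m)$ elements, as one sees by rounding function values
on a grid. Let $\pi_m\psi$ be a nearest point to $\psi$ in this net. Attach
independent standard normal variables $\gamma_{m,\phi}$ to all $m$ and all
points $\phi$ of the $m$-th net, and set
\[
\Gamma(\psi)=4\sum_{m\geq1}2^{-m}\gamma_{m,\pi_m\psi}.
\]
Then $\E\sup_\psi|\Gamma(\psi)|\leq c\sum_m2^{-m/2}\leq c$. If
$d=\|\psi-\psi'\|_\infty>0$, choose $m$ with $2^{1-m}<d\leq2^{2-m}$. Then
$\pi_m\psi\neq\pi_m\psi'$, so the centered Gaussian variable
$\Gamma(\psi)-\Gamma(\psi')$ has variance at least
$32\cdot4^{-m}\geq2d^2$. Consequently
\begin{equation}
\E|\Gamma(\psi)-\Gamma(\psi')|\geq\|\psi-\psi'\|_\infty. \label{gamma}
\end{equation}

Take copies $\Gamma_i$ of $\Gamma$, uniform signs $\epsilon_i$ and variables
$\zeta_i\in\{0,1\}$ with mean $1/10$, all independent, and define
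\[
W_i(f)=\tfrac{10}9(1-\zeta_i)\epsilon_ia_{f,i}
+10\,\zeta_i\Gamma_i(\psi_{f,j(i)}).
\]
The processes $W_i$ are independent and symmetric. By (\ref{split}) and
(\ref{gamma}) they satisfy $|t_{f,i}-t_{g,i}|\leq\E|W_i(f)-W_i(g)|$. For
arbitrary real numbers $r_f$ it follows that
\begin{align*}
2\E\max_f(r_f+\epsilon_it_{f,i})&=\max_{f,g}(r_f+r_g+t_{f,i}-t_{g,i})\\
&\leq\E\max_{f,g}\left(r_f+r_g+|W_i(f)-W_i(g)|\right)\\
&=2\E\max_f\left(r_f+W_i(f)\right).
\end{align*}
In the last step the absolute value can be removed because $f$ and $g$ may be
exchanged, and then the symmetry of $W_i$ is used. Applying this to one
coordinate after another, conditionally on the rest, gives
\[
R(\{\bt_f\})\leq\tfrac{10}9\,\E\max_f\sum_i(1-\zeta_i)\epsilon_ia_{f,i}
+10\sum_j\E\max_f\sum_{i\in C_j}\zeta_i\Gamma_i(\psi_{f,j}).
\]
Now condition on the $\zeta_i$. The first expectation is at most
$R(\{\ba_f\})$. The process $\sum_{i\in C_j}\zeta_i\Gamma_i$ has the law of
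$(\sum_{i\in C_j}\zeta_i)^{1/2}\,\Gamma$, so the $j$-th expectation in the
second term is at most $c\sqrt{|C_j|}$.
\end{proof}

Together the two lemmas give a penalized form of Theorem \ref{dominance}.

\begin{proposition}
\label{penalized}Let $B_1,\dots,B_J$ be a partition of $\{1,\dots,n\}$, and
let the $X_i$ be independent, and identically distributed within each block.
Put $\Lambda=\sum_j\sqrt{|B_j|}$ and
$D_B(\bs,\bs')=\sum_jD(\bs_{B_j},\bs'_{B_j})$, where $\bs_{B_j}$ is the
restriction of $\bs$ to $B_j$. Then for every $\lambda\geq1$
\[
\E\max_{f\in\F}\Big[\sum_i\left(f(X_i)-f(X_i')\right)
-\lambda D_B(f(\bX),f(\bX'))\Big]\geq\frac25\,\Rad-c\lambda\Lambda.
\]
\end{proposition}

\begin{proof}
Denote the left side by $P$. Let $\bZ=(\bX,\bX')$ and
$C_j=B_j\cup(n+B_j)$, and let $j(i)$ be the index with $i\in C_{j(i)}$. For
$\bz\in\mathcal{X}^{2n}$ let $S_f(\bz)\subset[0,2\lambda]^{2n}$ be the convex
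hull of the finitely many vectors
\[
\left(f(z_i)+\lambda1\{f(z_i)>u_{j(i)}\}\right)_{i\leq2n},
\qquad u_1,\dots,u_J\in[0,1],
\]
and for $\sigma\in\{-1,1\}^{2n}$ put
\[
H(\bz,\sigma)=\max_f\min_{\ba\in S_f(\bz)}\ip{\sigma}{\ba}.
\]
If $\sigma$ consists of $n$ plus signs followed by $n$ minus signs, then
minimizing over each $u_j$ shows that $P=\E H(\bZ,\sigma)$. The $Z_i$ are iid
within each $C_j$, so the same identity holds for every $\sigma$ which is
balanced, in the sense that it sums to zero over each $C_j$. Every sign
vector $\epsilon$ is at $\ell_1$-distance
$\sum_j|\sum_{i\in C_j}\epsilon_i|$ from a balanced one, and $H(\bz,\cdot)$
is $2\lambda$-Lipschitz for this distance. With uniform signs independent of
$\bZ$ we therefore have
\begin{equation}
P\geq\E H(\bZ,\epsilon)-c\lambda\Lambda. \label{balance}
\end{equation}

Fix $\bz$. If $C_j$ is ordered by decreasing values of $f(z_i)$, then the
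sums $\sum_{i\in C_j}\gamma_i1\{f(z_i)>u\}$ are partial sums of a Gaussian
random walk. By Doob's inequality
\[
G(S_f(\bz))=\lambda\sum_j\E\max_u\sum_{i\in C_j}\gamma_i1\{f(z_i)>u\}
\leq2\lambda\sum_j\sqrt{|C_j|}\leq c\lambda\Lambda.
\]
Every $\ba_f\in S_f(\bz)$ has the form
$a_{f,i}=f(z_i)+\lambda\theta_{f,j(i)}(f(z_i))$ with nondecreasing functions
$\theta_{f,j}$. So $|f(z_i)-f(z_k)|\leq|a_{f,i}-a_{f,k}|$ for $i$ and $k$ in
the same block. Lemma \ref{contraction}, with $b=2\lambda$, shows that every
selection satisfies
\[
R(\{\ba_f\})\geq\tfrac9{10}R(\F(\bz))-c\lambda\Lambda.
\]
Lemma \ref{minimax} now gives
\[
\E H(\bz,\epsilon)\geq\tfrac{81}{200}R(\F(\bz))-c\lambda\Lambda.
\]
Finally $81/200>2/5$ and $R(\F(\bZ))\geq R(\F(\bX))\geq0$, so the claim
follows from (\ref{balance}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Partition the indices into $J\leq2K$ blocks, on each of which the law of
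$X_i$ and the sign $\tau_i$ are constant. By the Cauchy--Schwarz inequality
$\Lambda\leq\sqrt{2Kn}$.

We make two reductions. First, replace $X_i$ by $(X_i,\tau_i)$, replace each
$f$ by the function which equals $f(x)$ at $(x,1)$ and $1-f(x)$ at $(x,-1)$,
and substitute $1-s_i$ for $s_i$ in $\Phi$ whenever $\tau_i=-1$. This changes
neither $Q(\Phi)$ nor $\Rad$, so we may assume that all $\tau_i=1$. Second,
average $\Phi$ over all permutations of its arguments which preserve the
blocks. These permutations preserve the law of $\bX$, so by Jensen's
inequality $Q(\Phi)$ does not increase, and (\ref{monotone}) remains true. We
may therefore assume that $\Phi$ is symmetric within each block.

The function $\Psi(\bs)=\Phi(\bs)-\ell\sum_is_i$ is then symmetric within
blocks and nondecreasing, and it changes by at most $L$ when one coordinate
is changed. Given $\bs$ and $\bs'$, let $d_j=D(\bs_{B_j},\bs'_{B_j})$, and
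form $\tilde\bs$ by raising the $d_j$ smallest entries of $\bs_{B_j}$ to $1$,
for every $j$. For $0\leq u<1$
\begin{align*}
\#\{i\in B_j:\tilde s_i>u\}&=\min\left\{|B_j|,\ \#\{i\in B_j:s_i>u\}+d_j\right\}\\
&\geq\#\{i\in B_j:s_i'>u\}.
\end{align*}
After sorting within the blocks we thus have $\tilde\bs\geq\bs'$ in every
coordinate. Hence
$\Psi(\bs')\leq\Psi(\tilde\bs)\leq\Psi(\bs)+LD_B(\bs,\bs')$, which means that
\[
\Phi(\bs)-\Phi(\bs')\geq
\ell\Big[\sum_i(s_i-s_i')-\frac L\ell D_B(\bs,\bs')\Big].
\]
Proposition \ref{penalized} with $\lambda=L/\ell$ yields
\[
2Q(\Phi)\geq\E\max_f\left[\Phi(f(\bX))-\Phi(f(\bX'))\right]\geq
\frac{2\ell}5\,\Rad-cL\sqrt{Kn},
\]
and (\ref{lower}) is proved. For the original statistic, the maximum in the
second assertion changes by at most $L$ when one observation is replaced. The
second assertion therefore follows from (\ref{lower}) and the bounded
difference inequality (McDiarmid 1998).
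\end{proof}

\begin{proof}[Proof of Theorem \ref{dominance}]
We use Proposition \ref{penalized} with one block, and call its constant
$c_0$. For a selection $\hat f$ let $g$ and $d$ be the first and the second
expectation in the theorem. If $\Rad\leq5c_0\sqrt n$, take a fixed member of
$\F$. Then $g=0$, and the proposition, applied to this one function with
$\lambda=1$, gives $d\leq c_0\sqrt n$. Otherwise put
$\lambda=\Rad/(5c_0\sqrt n)$ and let $\hat f$ attain the maximum in the
proposition. Then $g-\lambda d\geq\Rad/5$, so $g\geq\Rad/5$. Symmetrization
gives $g\leq2\Rad$, and hence $d\leq2\Rad/\lambda=10c_0\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
We write $\Phi$ for $\Phi^{(n)}$. Since
$|Q(\Phi)-Q(\tilde\Phi)|\leq2\|\Phi-\tilde\Phi\|_\infty$, Theorem \ref{main}
shows that (iii) implies (i).

Assume (ii) and put $h=2\beta/(\alpha\sqrt n)$. The finitely many $n$ with
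$h>1/2$ can be handled in (iii) by taking the mean as the approximation and
adjusting the constants. So let $h\leq1/2$. The difference
$\Phi(z+h,\bs)-\Phi(z,\bs)$ has absolute value at least $\alpha h/(2n)$ on
the connected set $[0,1-h]\times[0,1]^{n-1}$, so its sign is constant. With
$\bU$ uniform on the cube let $\mathbf{V}=(1-h)\bs+h\bU$ and
$\tilde\Phi(\bs)=\E\Phi(\mathbf{V})$. Then
$\|\tilde\Phi-\Phi\|_\infty\leq Ah$ and $|\partial_k\tilde\Phi|\leq A/n$.
Integrating over $U_k$ gives
\[
\partial_k\tilde\Phi(\bs)=\frac{1-h}h\,
\E\left[\Phi_k(\mathbf{V},(1-h)s_k+h)-\Phi_k(\mathbf{V},(1-h)s_k)\right],
\]
so $|\partial_k\tilde\Phi|\geq\alpha/(4n)$. This proves (iii).

It remains to derive (ii) from (i). Fix $y>z$ and write
$\Delta(\bs)=\Phi(y,\bs)-\Phi(z,\bs)$. Let $\nu_{\bs}$ be the empirical law
of a vector $\bs$, and let $\rho$ be the $L_1$-distance between distribution
functions. By symmetry the $n$ supremum norms in the second part of
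(\ref{LM}) are equal, so each is at most $A^2/n^3$. Thus $\Delta$ is
Lipschitz for the Euclidean norm with constant $An^{-3/2}(y-z)$. It is also
symmetric, and sorted vectors in $[0,1]^{n-1}$ satisfy
$\|\bs-\bs'\|_2^2\leq\|\bs-\bs'\|_1=(n-1)\rho(\nu_{\bs},\nu_{\bs'})$. Hence
\begin{equation}
|\Delta(\bs')-\Delta(\bs)|\leq\frac An(y-z)\sqrt{\rho(\nu_{\bs},\nu_{\bs'})}.
\label{holder}
\end{equation}

Now fix $\bs$, and choose $p\in(0,1)$, depending only on $\alpha$ and $A$,
with $4A\sqrt p\leq\alpha/8$. We may assume $n\geq4/p^2$, because (ii) is
trivial for smaller $n$ if its second constant is large enough. Let
$X_i=(U_i,\eta_i,\iota_i)$ be iid with independent components, where $U_i$
has law $\nu_{\bs}$, $\eta_i\in\{0,1\}$ has mean $p$, and $\iota_i$ is
uniform on $\{1,\dots,N\}$. Let $\F$ consist of the functions
\[
f_E(u,\eta,\iota)=(1-\eta)u+\eta\left(z+(y-z)1_E(\iota)\right),
\qquad E\subseteq\{1,\dots,N\},
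\]
and put $m=\sum_i\eta_i$. If the $\iota_i$ are distinct, then
$R(\F(\bX))=(y-z)m/2$. We take $N$ so large that this has probability at
least $1/2$, which gives $\Rad\geq(y-z)pn/4$.

One passes from $f_\emptyset(\bX)$ to $f_E(\bX)$ by changing at most $m$
coordinates from $z$ to $y$. Each step changes $\Phi$ by $\Delta(\bs')$,
where $\bs'$ arises from $\bU=(U_1,\dots,U_n)$ by altering at most $m$
coordinates and deleting one. So
\[
\rho(\nu_{\bs},\nu_{\bs'})\leq V:=\frac{m+1}n+\rho(\nu_{\bU},\nu_{\bs}).
\]
We have $\E V\leq p+1/n+1/(2\sqrt n)\leq2p$ and $\E m^2\leq2p^2n^2$, whence
$\E[m\sqrt V]\leq2p^{3/2}n$. By (\ref{holder})
\[
\E\max_E\left|\Phi(f_E(\bX))-\Phi(f_\emptyset(\bX))\right|\leq
pn|\Delta(\bs)|+2Ap^{3/2}(y-z).
\]
The Efron--Stein inequality bounds the standard deviation of
$\Phi(f_\emptyset(\bX))$ by $A/\sqrt n$. Combining these facts with (i),
\[
\frac{\alpha p}4(y-z)-\frac\beta{\sqrt n}\leq Q(\Phi)\leq
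\frac A{\sqrt n}+2pn|\Delta(\bs)|+4Ap^{3/2}(y-z).
\]
By the choice of $p$ this gives
$n|\Delta(\bs)|\geq\frac\alpha{16}(y-z)-\frac{A+\beta}{2p\sqrt n}$, which is
(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{twosided}]
Only the upper bound remains. Fix $\bz\in\mathcal{X}^{2n}$ and let
$r=R(\F(\bz))$. Theorem \ref{BL} gives vectors $\bw_f$ with
$\|f(\bz)-\bw_f\|_1\leq cr$ and $G(\{\bw_f\})\leq cr$. Truncating their
coordinates to $[0,1]$ preserves both bounds, the second by Slepian's lemma.
For $\sigma$ uniform on $\{0,1\}^n$ write
$\bw^\sigma=(w_{i+n\sigma_i})_{i\leq n}$. Regard the $\bw_f$ as functions on
$\{1,\dots,2n\}$, and apply Theorem \ref{maurer} to $\Phi$ and to $-\Phi$,
with the independent observations $i+n\sigma_i$. This gives
\[
\E\max_f\left[\Phi(\bw_f^\sigma)-\Phi(\bw_f^{1-\sigma})\right]\leq c(L+M)r.
\]
Replacing $\bw_f$ by $f(\bz)$ costs at most $cLr$. Now integrate over
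$\bz=(\bX,\bX')$. Exchanging $X_i$ with $X_i'$ preserves the law, and
$\E r\leq2\Rad$, so
\[
\E\max_f\left[\Phi(f(\bX))-\Phi(f(\bX'))\right]\leq c(L+M)\Rad.
\]
Let $Y_f=\Phi(f(\bX))-\E\Phi(f(\bX))$. By Jensen's inequality the left side
dominates both $\E\max_fY_f$ and $\E\max_f(-Y_f)$. For any fixed $f_0$ we
have $\max_f|Y_f|\leq\max_fY_f+\max_f(-Y_f)+|Y_{f_0}|$, and
$\E|Y_{f_0}|\leq L\sqrt n$ by the Efron--Stein inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} W. Bednorz and R. Lata\l a (2014). On the boundedness of
Bernoulli processes. \emph{Annals of Mathematics} 180.

\bibitem{CLV} S. Cl\'emen\c{c}on, G. Lugosi and N. Vayatis (2008). Ranking
and empirical minimization of U-statistics. \emph{Annals of Statistics} 36.

\bibitem{PG} V. de la Pe\~na and E. Gin\'e (1999). \emph{Decoupling: From
Dependence to Independence}. Springer.

\bibitem{GZ} E. Gin\'e and J. Zinn (1984). Some limit theorems for empirical
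processes. \emph{Annals of Probability} 12.

\bibitem{H} G. Harg\'e (2004). A convex/log-concave correlation inequality
for Gaussian measure and an application to abstract Wiener spaces.
\emph{Probability Theory and Related Fields} 130.

\bibitem{HST} D. M. Hua, A. Song and S. Tudose (2026). On Talagrand's
convexity conjecture. arXiv:2605.10908.

\bibitem{LT} M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach
Spaces}. Springer.

\bibitem{LPS} J. Lee, S. Park and J. Shin (2020). Learning bounds for
risk-sensitive learning. \emph{NeurIPS}.

\bibitem{LHLA} L. Leqi, A. Huang, Z. C. Lipton and K. Azizzadenesheli (2022).
Supervised learning with general risk functionals. arXiv:2206.13648.

\bibitem{M15} A. Maurer (2015). Uniform estimation beyond the mean. arXiv
preprint.

\bibitem{M16} A. Maurer (2016). A vector-contraction inequality for
Rademacher complexities. arXiv:1605.00251.

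\bibitem{MP} A. Maurer and M. Pontil (2019). Uniform concentration and
symmetrization for weak interactions. arXiv:1902.01911.

\bibitem{McD} C. McDiarmid (1998). Concentration. In \emph{Probabilistic
Methods for Algorithmic Discrete Mathematics}. Springer.

\bibitem{MZ} R. Meir and T. Zhang (2003). Generalization error bounds for
Bayesian mixture algorithms. \emph{Journal of Machine Learning Research} 4.

\bibitem{NH} Y. Ni and X. Huo (2024). A uniform concentration inequality for
kernel-based two-sample statistics. arXiv:2405.14051.

\end{thebibliography}

\end{document}
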